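\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{Proof}[1]{\medskip\par\noindent{\bf Proof of #1:\,}}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}

\title{Asymmetric $X$-Secure $T$-Private Information Retrieval: A Short Proof of the Group-Based Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the achievability theorem of Nomeir, Vithana and Ulukus for asymmetric $X$-secure $T$-private information retrieval. Suppose that the databases contain $g>T$ disjoint groups of sizes $M_i\geq 2$, none of which lies inside a communication link. The theorem then gives a rate of $g/\sum_i M_i$ times the $T$-private retrieval capacity with $g$ databases and $K$ messages. Its original proof relies on the layered scheme of Sun and Jafar. We give a short, self-contained proof in which one formula defines all the queries. Decoding is polynomial interpolation along disjoint lines, privacy follows from the invertibility of a Vandermonde matrix, and each grouped database returns $g^K-T^K$ symbols, one for each point of a cube outside a subcube.
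\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from several databases while hiding which one it wants. For $g$ replicated databases, any $T$ of which may collude, Sun and Jafar \cite{c_pir,colluding} showed that the best ratio of message length to download is
\begin{align}\label{cap}
C_{TPIR}(T,g,K)=\frac{1-T/g}{1-(T/g)^K},\qquad 1\leq T<g.
\end{align}
In $X$-secure $T$-private information retrieval (XSTPIR) \cite{first_xsecure,csa}, the messages must also be hidden from any $X$ databases that pool their storage.

Nomeir, Vithana and Ulukus \cite{source} introduced an asymmetric version, A-XSTPIR, in which only prescribed sets of databases pool their storage; see also \cite{followup}. Their main theorem is an achievable rate. They share the messages within groups of databases and let each group play one database in the scheme of \cite{colluding}. The sharing step is elementary. The difficulty lies in attaining \eqref{cap} for finite $K$, and for this they appeal to \cite{colluding}.

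The scheme of \cite{colluding} has $K$ layers of sums. It balances the side information produced in each layer against that consumed in the next, and uses MDS codes whose parameters depend on the layer. The schemes of \cite{zhangxu,xuzhang,array} reduce the message length and field size, and still keep track of the number of sums of each type. D'Oliveira and El Rouayheb \cite{lifting} lift a two-message scheme by symmetrizing it and reusing the leftover queries.

Without collusion, a much shorter route is known. Tian, Sun and Chen \cite{tsc} send each database a random index vector whose desired coordinate is shifted by the database label, with one index value standing for a zero symbol. Zhou, Tian, Sun and Liu \cite{zhou} extend this to MDS-coded storage, using several zero symbols and cancelling interference by erasure decoding; see also \cite{zhu}. These schemes do not withstand collusion, since two databases with consecutive labels can compare their vectors and see which coordinate moved.

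In this paper, we make the shift work for every $T<g$. Each group answers for \emph{every} index vector, so the indices reveal nothing. The shift appears only in the linear dependencies among the query coefficients, and no $T$ groups see any dependency. This proves the theorem of \cite{source} without layers, side-information counts, induction on $K$, or any cited PIR result.

The shift and the zero symbols are taken from \cite{tsc,zhou}, and masking by random bases from \cite[Lem.~1]{colluding}. Polynomial queries are standard \cite{shamir,star}, and the grouping is due to \cite{source}. Our contribution is the way these are combined in \eqref{query} below, which we have not seen in earlier work.

\section{System Model and Problem Formulation}

We use the model of \cite{source}. The messages $W_1,\dots,W_K$ are independent and uniform in $\F_q^L$, where the scheme may choose $L$. Entropies are in $q$-ary units. Database $n\in\{1,\dots,N\}$ stores $S_n$. The communication links are sets of databases $\mathcal X_1,\dots,\mathcal X_M$, given by the columns of the matrix $B_X$ in \cite{source}, and $X=\max_m|\mathcal X_m|$. Security means
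\begin{align}\label{security}
I(W_{1:K};S_{\mathcal X_m})=0,\qquad m=1,\dots,M.
\end{align}

The desired index $k$ is uniform and independent of the messages and the storage. The user sends queries $Q_{1:N}^{[k]}$ that are independent of the messages. Database $n$ returns $A_n^{[k]}$, a function of $S_n$ and $Q_n^{[k]}$ whose length is determined by the query. For a given $T\geq1$, privacy and decodability mean
\begin{align}
I(k;Q_{\mathcal T}^{[k]},S_{\mathcal T})&=0\quad\text{whenever }|\mathcal T|\leq T,\label{privacy}\\
H(W_k\mid A_{1:N}^{[k]},Q_{1:N}^{[k]})&=0.\label{decodability}
\end{align}
The rate is $R=L/\sum_n D_n$, where $D_n$ is the expected length of the $n$th answer.\footnote{The rate formula displayed in \cite{source} has the entropy of the answers in its denominator. Our answers have fixed lengths, which bound their entropy, so the rate in Theorem~\ref{main} is achieved under that convention too.}

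An \emph{admissible grouping} is a family of disjoint sets of databases $\mathcal G_0,\dots,\mathcal G_{g-1}$ such that
\begin{align}\label{admissible}
M_i:=|\mathcal G_i|\geq2,\qquad \mathcal G_i\not\subseteq\mathcal X_m\quad\text{for all }i,m.
\end{align}
These are the constraints that the optimization problem in \cite[Sec.~IV]{source} places on the groups. That problem selects an admissible grouping with the largest $g$.

\section{Main Results}

The following is the achievability theorem \cite[Thm.~1]{source}, stated for an arbitrary admissible grouping.

\begin{theorem}\label{main}
Let $K\geq1$, let $q$ be any prime power, and take an admissible grouping with $g>T$ groups. There is a scheme satisfying \eqref{security}--\eqref{decodability} with rate
\begin{align}\label{rate}
R=\frac{g}{\sum_i M_i}\,C_{TPIR}(T,g,K).
\end{align}
Its message length is $L=r(g-T)g^K$, where $r$ is any integer with $q^r\geq g$.
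\end{theorem}

\begin{remark}
The statement in \cite{source} also assumes that $X+T\leq N$ and that some set of $X$ databases is not a link. Once the grouping is given, neither assumption is needed.
\end{remark}

\begin{remark}\label{short}
Under the same hypotheses, a rate at least \eqref{rate} is achievable with $L=r(g-T)g^{K-1}$.
\end{remark}

For completeness, we also prove the companion upper bound \cite[Thm.~2]{source}, stating explicitly the independence assumption that it inherits from \cite{csa}. That proof is the standard converse of \cite{colluding,csa}, and we claim no novelty for it.

\begin{theorem}\label{converse}
Let $X+T\leq N$. Every scheme satisfying \eqref{security}--\eqref{decodability} in which $Q_{1:N}^{[k]}$ is independent of $(W_{1:K},S_{1:N})$ for each $k$ has
\begin{align}
R\leq\frac{\lambda}{M+\sum_{m=1}^M\eta(\mathcal X_m)},
\end{align}
where $\lambda=\max_n|\{m:n\notin\mathcal X_m\}|$ and $\eta(\mathcal X)=\sum_{j=1}^{K-1}\big(T/(N-|\mathcal X|)\big)^j$.
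\end{theorem}

\section{Achievable Scheme}\label{scheme}

This section is the complete proof of Theorem~\ref{main}. Read each block of $r$ symbols as one element of $\F=\F_{q^r}$, so that $W_j\in\F^\ell$ with $\ell=(g-T)g^K$. Fix distinct $\alpha_0,\dots,\alpha_{g-1}\in\F$. Identify $\Z_g$ with $\{0,\dots,g-1\}$, let $e_k$ be the $k$th unit vector of $\Z_g^K$, and put
\begin{align}
V_j=\{v\in\Z_g^K: v_j\geq T\},\qquad j=1,\dots,K.
\end{align}
Then $|\Z_g\times V_j|=\ell$. For $j\neq k$, the set $V_j$ is invariant under adding $e_k$.

\subsection{Storage and Security}

Independently for each group $i$, choose the shares $S_n=(S_{n,1},\dots,S_{n,K})\in(\F^\ell)^K$, $n\in\mathcal G_i$, uniformly subject to
\begin{align}\label{shares}
\sum_{n\in\mathcal G_i}S_n=W_{1:K}.
\end{align}
Ungrouped databases store nothing and are not queried. Any $M_i-1$ shares of a group determine the last one and are otherwise unconstrained, so they are uniform whatever the messages are. By \eqref{admissible}, each link misses a member of every group, and so does each single database. Hence neither learns anything about the messages, and \eqref{security} holds.

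\subsection{Queries, Answers and Rate}

For each $j$, the user draws a uniformly random ordered basis of $\F^\ell$ and labels it
\begin{align}
b_j(i,v),\qquad (i,v)\in\Z_g\times V_j.
\end{align}
The $K$ bases are independent of each other and of $(k,W_{1:K},S_{1:N})$. To retrieve $W_k$, define, for $(i,v)\in\Z_g\times V_j$,
\begin{align}\label{query}
c_j(i,v)=
\begin{cases}
b_k(i,v), & j=k,\\[1mm]
\displaystyle\sum_{t=0}^{T-1}\alpha_i^t\,b_j(t,v-ie_k), & j\neq k,
\end{cases}
\end{align}
where $\alpha_i^0=1$. Every database in group $i$ receives the vectors $c_j(i,v)$, listed in a fixed public order of the pairs $(j,v)$.

For each $v\in\Z_g^K\setminus\{0,\dots,T-1\}^K$, database $n\in\mathcal G_i$ returns the symbol $\sum_{j:\,v_j\geq T}c_j(i,v)\cdot S_{n,j}$, where the dot is the standard inner product. By \eqref{shares}, the answers of group $i$ add up to
\begin{align}\label{answer}
Y(i,v)=\sum_{j:\,v_j\geq T}c_j(i,v)\cdot W_j.
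\end{align}
For $v\in\{0,\dots,T-1\}^K$ this sum is empty, so the user knows $Y(i,v)$ for \emph{all} $(i,v)$.

Each grouped database returns $g^K-T^K$ symbols of $\F$. Thus
\begin{align}
R=\frac{(g-T)g^K}{(g^K-T^K)\sum_iM_i},
\end{align}
which is \eqref{rate}.

\subsection{Decodability}\label{dec}

The \emph{lines} $\{(i,u+ie_k):i\in\Z_g\}$, one for each $u\in\Z_g^K$, partition $\Z_g\times\Z_g^K$. Fix $u$ and write $v=u+ie_k$. Since $v_j=u_j$ for $j\neq k$, equations \eqref{query} and \eqref{answer} give
\begin{align}
Y(i,v)=
\begin{cases}
f_u(\alpha_i), & v_k<T,\\
f_u(\alpha_i)+b_k(i,v)\cdot W_k, & v_k\geq T,
\end{cases}
\end{align}
where
\begin{align}
f_u(z)=\sum_{t=0}^{T-1}z^t\sum_{j\neq k:\,u_j\geq T}b_j(t,u)\cdot W_j.
\end{align}
As $i$ runs through $\Z_g$, so does $v_k$. The first case therefore occurs exactly $T$ times. Since $\deg f_u<T$, the user can interpolate $f_u$ from these values and subtract it in the second case. Doing so on every line yields $b_k(i,v)\cdot W_k$ for all $(i,v)\in\Z_g\times V_k$. The vectors $b_k(i,v)$ form a basis and appear in the queries, so \eqref{decodability} holds.

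\subsection{Privacy}\label{priv}

Any $T$ databases meet at most $T$ groups. So fix $\mathcal I\subset\Z_g$ with $|\mathcal I|=T$. The queries to these groups consist of the families
\begin{align}
C_j=\big(c_j(i,v)\big)_{i\in\mathcal I,\,v\in V_j},\qquad j=1,\dots,K.
\end{align}

Each $C_j$ is linearly independent. For $j=k$, it is part of a basis. For $j\neq k$, split it along the lines. For each $u\in V_j$, the $T$ vectors $c_j(i,u+ie_k)$, $i\in\mathcal I$, are obtained from $b_j(0,u),\dots,b_j(T-1,u)$ by the invertible Vandermonde matrix $(\alpha_i^t)_{i\in\mathcal I,\,0\leq t<T}$. Different $u$ use disjoint sets of basis vectors, so the whole family is independent.

Applying any $P\in GL_\ell(\F)$ to the basis $b_j$ preserves its distribution and replaces $C_j$ by $PC_j$. Any two linearly independent families indexed by $\mathcal I\times V_j$ are related by such a $P$. Hence $C_j$ is uniform over these families, whatever $k$ is. Given $k$, the $C_j$ are independent of each other and of the storage, because the bases are. The joint distribution of $(C_1,\dots,C_K,S_{1:N})$ therefore does not depend on $k$. This proves \eqref{privacy}, and with it Theorem~\ref{main}.\hfill$\blacksquare$

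\begin{remark}
If each group is replaced by one database holding the uncoded messages, the same argument proves the achievability of \eqref{cap}.
\end{remark}

\section{Examples}

\subsection{Example 1}

Let $N=6$ and $K=T=2$, with links $\{1,3,5\}$ and $\{2,4,6\}$ and groups $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. Take $\F=\F_3$, $\alpha_i=i$ and $k=1$, so that $\ell=9$. Write $a_{iy}=b_1(i,(2,y))\cdot W_1$, and abbreviate $f_{(x,2)}$ to $f_x$. Table~\ref{tab} lists the group answers.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$v$ & DB1--DB2 & DB3--DB4 & DB5--DB6\\ \hline
$(2,0)$ & $a_{00}$ & $a_{10}$ & $a_{20}$\\ \hline
$(2,1)$ & $a_{01}$ & $a_{11}$ & $a_{21}$\\ \hline
$(0,2)$ & $f_0(0)$ & $f_2(1)$ & $f_1(2)$\\ \hline
$(1,2)$ & $f_1(0)$ & $f_0(1)$ & $f_2(2)$\\ \hline
$(2,2)$ & $a_{02}+f_2(0)$ & $a_{12}+f_1(1)$ & $a_{22}+f_0(2)$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{The symbols $Y(i,v)$ in Example 1.}
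\label{tab}
\end{table}

Each $f_x$ has degree at most one and appears twice on its own, so its third value can be cancelled. The rate is $9/30=3/10$. This meets Theorem~\ref{converse}, where $\lambda=1$, $M=2$ and $\eta=2/3$.

\subsection{Example 2}

Keep the same groups and $T=2$, and let $K=3$. Then $\ell=27$, and each database returns $3^3-2^3=19$ symbols. The rate is $27/114=9/38$, as in \cite[Example~3]{source}.

In general, $(g-T)^sT^{K-s}$ vectors $v$ have $\{j:v_j\geq T\}$ equal to a given set of size $s\geq1$. Up to the common factor $g-T$, these are the multiplicities of the sums in \cite{colluding}. The cube thus produces the layers of that scheme without our having to construct or count them.

\section{Conclusions}

We gave a direct proof of the group-based rate of \cite{source} for every admissible grouping with more than $T$ groups. Indexing the answers by $\Z_g^K$ splits decoding into separate interpolation problems, each with exactly $T$ values free of the desired message. The proof uses only additive sharing, Vandermonde matrices and change of basis.

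\section{Proofs}

We now prove Remark~\ref{short} and Theorem~\ref{converse}. Neither is used in the proof of Theorem~\ref{main}.

\begin{Proof}{Remark~\ref{short}}
Write $\sigma(v)=\sum_jv_j\in\Z_g$. For a fixed $s\in\Z_g$, keep only the pairs $(i,v)$ with $\sigma(v)=i+s$. This set does not depend on $k$, and for every $k$ it is the union of the lines with $\sigma(u)=s$.

Use messages in $\F^{\ell/g}$. Label the basis $b_k$ by the kept pairs with $v\in V_k$. For $j\neq k$, label $b_j$ by $\Z_g\times\{u\in V_j:\sigma(u)=s\}$. Each label set has $\ell/g$ elements, and \eqref{query} is defined on the kept pairs. Sections~\ref{dec} and~\ref{priv} now apply to the kept lines.

The $g$ choices of $s$ partition the downloads of the full scheme. One of them therefore costs at most a fraction $1/g$ of the total, and has rate at least \eqref{rate}.
\end{Proof}

\begin{Proof}{Theorem~\ref{converse}}
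We use Han's inequality \cite{han}: for discrete random variables $Z$ and $(Z_n)_{n\in\mathcal U}$ with $|\mathcal U|\geq T$, the average of $H(Z_{\mathcal T}\mid Z)$ over the $T$-subsets $\mathcal T\subseteq\mathcal U$ is at least $\frac{T}{|\mathcal U|}H(Z_{\mathcal U}\mid Z)$.

Fix a link $\mathcal X$ and let $\mathcal U$ be its complement, so that $|\mathcal U|\geq T$. For $\mathcal B\subseteq\mathcal U$, put
\begin{align}
h_j^k(\mathcal B)=H\big(A_{\mathcal B}^{[k]}\mid W_{1:j},S_{\mathcal X},Q_{1:N}^{[k]}\big).
\end{align}
Since the queries are independent of $(W_{1:K},S_{1:N})$, we may replace $Q_{1:N}^{[k]}$ here by $Q_{\mathcal B}^{[k]}$. By \eqref{privacy}, it follows that $h_j^k(\mathcal T)$ does not depend on $k$ when $|\mathcal T|=T$.

By \eqref{security} and the independence of the queries, $W_k$ is independent of $(W_{1:k-1},S_{\mathcal X},Q_{1:N}^{[k]})$. By \eqref{decodability}, it is determined by these together with $A_{\mathcal U}^{[k]}$. Thus $h_{k-1}^k(\mathcal U)=L+h_k^k(\mathcal U)$. For $k<K$, taking maxima over the $T$-subsets of $\mathcal U$ gives
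\begin{align}
h_k^k(\mathcal U)&\geq\max_{\mathcal T}h_k^k(\mathcal T)=\max_{\mathcal T}h_k^{k+1}(\mathcal T)\nonumber\\
&\geq\frac{T}{|\mathcal U|}\,h_k^{k+1}(\mathcal U).
\end{align}
Iterating, and using $h_K^K(\mathcal U)\geq0$, we obtain
\begin{align}
\sum_{n\notin\mathcal X}D_n\geq h_0^1(\mathcal U)\geq L\big(1+\eta(\mathcal X)\big).
\end{align}
Sum this over the $M$ links. Each $D_n$ occurs at most $\lambda$ times on the left, which gives the bound.
\end{Proof}

\end{document}
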